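# THE EXACT COST OF JUMPS IN THE ESTIMATION OF A PROBABILITY DENSITY

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Murthy [5] extended the estimators of Parzen [6] to distributions having jumps $S_i$ at points $x_i$. He studied consistency and asymptotic normality at a point $x_0$ where the distribution and its density $f$ are continuous. His basic lemma assumes $\sum S_i/|x_i-x_0|<\infty$, although his theorems do not repeat the assumption. We ask what any estimator can achieve when the sizes and positions of the jumps are arbitrary. If their number is also unrestricted, no estimator of $f(x_0)$ is always consistent (Theorem 1).

Suppose then that there are at most $k=k_n$ jumps, and put $c=k/(n\log k)$, where $n$ is the sample size. Our main result, Theorem 2, gives the minimax mean absolute error at $x_0$ up to a factor $1+o(1)$. It assumes a Hölder condition of order $\beta\le2$ at $x_0$ and $k\gg n^{\beta/(2\beta+1)}\log n$. For example, for densities with Lipschitz constant $M$ and $k\gg n^{1/3}\log n$, the minimax error is asymptotic to

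$$\tfrac12\Big[M\big(1+2c-\sqrt{1+4c^2}\,\big)\Big]^{1/2}.$$

For $k\gg n^{1/2}\log n$, the minimax error in estimating $\sum S_i$ is asymptotic to $k/[2(k+n\log k)]$ (Theorem 3). Finally, for a continuous window of width $1/B_n$, the normal limit of the jump-free case can be retained uniformly over the jumps if and only if $k=o\big((n/B_n)^{1/2}\log(n/B_n)\big)$ (Theorem 4).

The closest work is that of Saha and Ramdas [8], who delete tied observations. They prove $L_1$ consistency for any discrete part, and obtain the usual $L_1$ rate under a lower bound on the jump sizes. Liu and Gao [4] found the pointwise rate $\max(n^{-\beta/(2\beta+1)},\epsilon^{\beta/(\beta+1)})$ under arbitrary contamination of mass $\epsilon$. Here the mass of the jumps need not be small.

The gain of a logarithm from oscillating weights on multiplicities, and the use of Poisson mixtures for lower bounds, come from work on support size by Valiant and Valiant [9] and Wu and Yang [10]. Polyanskiy and Wu [7] explain the duality between these two devices and apply complex analysis to it. The bounds in those papers differ by constant or logarithmic factors. Ours agree because the estimator and the least favorable distributions are built from the same pair of entire functions.

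**1. The impossibility of consistent estimation when the jumps are unrestricted.** Let $X_1,\dots,X_n$ be independent with distribution

$$dF(x)=f(x)\,dx+\sum\nolimits_i S_i\,\delta_{x_i}(dx). \tag{1.1}$$

As in [5], $f$ is called the density, so that $\int f=1-\sum S_i$. We take $x_0=0$ and always assume that there is no jump at $0$. Estimators may use auxiliary randomization. By Jensen's inequality this does not change a minimax mean absolute error. We write $a_n\gg b_n$ for $a_n/b_n\to\infty$.

Suppose that $T_n\to f(0)$ in probability whenever $f$ is infinitely differentiable and the jumps are finite in number. We construct a distribution for which $T_n$ fails, using devices familiar from [1] and [2].

Let $G_0$ have a smooth density $f$ with $\int f=\frac12$ and a jump $\frac12$ at the point $1$. Put $n_0=1$. Given $G_{j-1}$ and $n_{j-1}$, remove mass $\epsilon_j=2^{-j-2}/n_{j-1}$ from the jump at $1$. Add to the density a smooth $h_j\ge0$ with $h_j(0)=1$ and $\int h_j=\epsilon_j$. Under the resulting distribution, the event

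$$E_j=\{T_{n_j}>f(0)+\tfrac12\}$$

has probability greater than $\frac34$ for some $n_j>n_{j-1}$.

Now replace $h_j$ by $J$ jumps of size $\epsilon_j/J$, placed independently with density $h_j/\epsilon_j$. Samples of size $n_j$ before and after this replacement can be coupled to agree unless a new jump is drawn twice, which has probability at most $n_j^2/J$. So for large $J$ there are positions, none at $0$, for which $E_j$ still has probability greater than $\frac34$. This defines $G_j$.

The $G_j$ converge in total variation to a distribution $G$ with density $f$ and no jump at $0$. The distance from $G$ to $G_j$ is at most $\sum_{i>j}\epsilon_i\le1/(4n_j)$. Hence $P_G(E_j)\ge\frac12$ for every $j$, and we have

**THEOREM 1.** *For every sequence of estimators $T_n$ there is a distribution (1.1), continuous at $0$ and with an infinitely differentiable density $f$, under which $T_n$ does not converge in probability to $f(0)$.*

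Thus the summability hypothesis of [5] cannot simply be dropped, whatever estimator is used.

**2. A class of estimators which reweight tied observations.** From now on $F$ has at most $k=k_n\ge2$ jumps, where $k$ is known, and

$$c=k/(n\log k). \tag{2.1}$$

Write $p_s(\lambda)=e^{-\lambda}\lambda^s/s!$. For $\tau\ge0$ let

$$A(z)=\cos z-\tau z\sin z,\qquad D(z)=\sin z+\tau z\cos z.$$

Then

$$A\pm iD=(1\pm i\tau z)e^{\pm iz},\qquad A^2+D^2=1+\tau^2z^2. \tag{2.2}$$

In this section $k\to\infty$, $\tau=\tau_n$ is bounded, $q\in(0,1)$ is fixed, and $\ell=q^2\log k$. We take $n$ so large that $\ell\ge1$. The letter $C$ denotes constants independent of $n$ and $F$.

Since $A$ is even, the function

$$\phi(\lambda)=\ell^{-1}e^{-(1-q)\lambda}\big[1-A^2(\sqrt{\ell\lambda})\big]$$

is entire. By (2.2),

$$-\tau^2\lambda\le\phi(\lambda)\le1/\ell,\qquad|\phi(\lambda)|\le(1+\tau)^2\lambda\qquad(\lambda\ge0). \tag{2.3}$$

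Define weights $g(j)$ through the power series of $e^\lambda\phi(\lambda)$, so that

$$\sum\nolimits_{j\ge0}g(j)p_j(\lambda)=\phi(\lambda). \tag{2.4}$$

In particular $g(0)=0$ and $g(1)=1+2\tau$.

**Lemma 1.** *We have $\sup_j|g(j)|\le Ck^{q/2}$.*

**Proof.** Let $j\ge1$, $|\lambda|=j/q$ and $\sqrt\lambda=x+iy$. Then $\operatorname{Re}\lambda=j/q-2y^2$. Also $|1-A^2(z)|\le2(1+\tau|z|)^2e^{2|\operatorname{Im}z|}$. Therefore

$$|e^\lambda\phi(\lambda)|\le2(1+\tau)^2(j/q)\exp\big(j-2qy^2+2\sqrt\ell\,|y|\big)\le2(1+\tau)^2(j/q)\,e^{j+\ell/(2q)}.$$

Cauchy's estimate and the inequality $j!\le e\sqrt j\,(j/e)^j$ give

$$|g(j)|\le2e(1+\tau)^2j^{3/2}q^{j-1}k^{q/2},$$

and $j^{3/2}q^{j-1}$ is bounded. ∎

Let $m=n-n^{2/3}$, and let $N$ be an independent Poisson variable with mean $m$. Let $N(x)$ be the number of times the value $x$ occurs among $X_1,\dots,X_N$. For a bounded function $W$ put

$$U(W)=m^{-1}\sum\nolimits_xW(x)\,g(N(x)). \tag{2.5}$$

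The estimator of [5] corresponds to the weights $g(j)=j$, and deletion of ties to $g(j)=1_{\{j=1\}}$.

When $N>n$, each estimator built from $U$ is set equal to $0$. This event has probability at most $\exp(-n^{1/3}/2)$, and the quantities to be estimated are bounded. It is therefore negligible in all that follows, and we compute as though the sample were unlimited.

Let $U'$ be $m^{-1}$ times the sum of $W$ over the observations from the continuous part. These form a Poisson process of intensity $mf$ and are almost surely untied. Hence

$$U=(1+2\tau)U'+U'',\qquad EU'=\int Wf,\qquad\operatorname{Var}U'=m^{-1}\int W^2f, \tag{2.6}$$

where $U''=m^{-1}\sum_iW(x_i)g(N(x_i))$. The $N(x_i)$ are independent Poisson variables with means $mS_i$. If $0\le W\le1$, then (2.3), (2.4) and Lemma 1 give, uniformly in $F$,

$$-\tau^2\sum S_i\le EU''\le c',\qquad\operatorname{Var}U''\le Ck^{1+q}/m^2=o(c^2). \tag{2.7}$$

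Here $c'=k/(m\ell)$, so that $c'\ge c$ and $c'/c\to q^{-2}$.

**3. Distributions with different densities which the sample cannot tell apart.** In this section $\tau>0$ is fixed. Define $0=z_0<z_1<z_2<\cdots$ and $\mu_1,\mu_2,\dots$ by

$$z_j+\arctan\tau z_j=\frac{j\pi}2,\qquad\mu_j=\frac{2(1+\tau)}{1+\tau+\tau^2z_j^2}. \tag{3.1}$$

Note that $z_{j+1}-z_j\le\pi/2$ and $z_j\sim j\pi/2$. Sums marked "odd" or "even" run over $j\ge1$.

The next lemma is of a classical kind. It compares the spectra of a loaded string with its far end fixed and with that end free (see [3] for the general theory). We give a direct proof.

**Lemma 2.** *We have*

$$\sum\nolimits_{j\ge1}(-1)^{j+1}\mu_j\cos\xi z_j=1\qquad(|\xi|\le2), \tag{3.2}$$

$$\sum_{\rm even}\mu_j=\frac1\tau,\qquad\sum_{\rm odd}\mu_j=1+\frac1\tau,\qquad\sum_{\rm even}\frac{\mu_j}{z_j^2}\le\sum_{\rm odd}\frac{\mu_j}{z_j^2}=1+\tau. \tag{3.3}$$

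**Proof.** Let

$$H=AD=\tfrac12(1-\tau^2z^2)\sin2z+\tau z\cos2z.$$

At a zero of $H$ we have $|A+iD|=|A-iD|$, which by (2.2) forces $z$ to be real. For real $z$,

$$H(z)=\tfrac12(1+\tau^2z^2)\sin(2z+2\arctan\tau z).$$

The zeros of $H$ are thus the points $\pm z_j$. They belong to $A$ for odd $j$ and to $D$ otherwise, and

$$H'(\pm z_j)=(-1)^j(1+\tau+\tau^2z_j^2).$$

We apply the residue theorem on the circles $|z|=(2\nu+1)\pi/4$, with integers $\nu\to\infty$. On these circles $\tan z$ and $\cot z$ are bounded, and $|H(z)|\ge C^{-1}|z|^2e^{2|\operatorname{Im}z|}$. For $|\xi|\le2$ the residues of $\cos(\xi z)/H(z)$ therefore sum to zero, which is (3.2).

Since $A\cos z+D\sin z=1$, the residue of $\cos z/D$ at each zero of $D$ is $1/H'$. On the circles $\cos z/D\sim1/(\tau z)$. Hence

$$\frac{1+\sum_{\rm even}\mu_j}{1+\tau}=\frac1\tau.$$

This is the first relation in (3.3), and (3.2) with $\xi=0$ gives the second.

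Similarly, $\sin z/(z^2A)$ is $O(|z|^{-3})$ on the circles. Its residue is $1$ at the origin and $1/(z^2H')$ at each zero of $A$. Hence $\sum_{\rm odd}\mu_j/z_j^2=1+\tau$. The remaining inequality holds because $\mu_j/z_j^2$ decreases with $j$. ∎

For $\ell\ge1$ put $\lambda_j=z_j^2/\ell$, and for $s=0,1,2,\dots$ let

$$Q_0(s)=\sum_{\rm odd}\mu_jp_s(\lambda_j),\qquad Q_1(s)=p_s(0)+\sum_{\rm even}\mu_jp_s(\lambda_j).$$

**Lemma 3.** *With $C$ depending only on $\tau$,*

$$\big(\sqrt{Q_0(s)}-\sqrt{Q_1(s)}\big)^2\le C\,\ell e^{-\ell}(s+1)^{3/2}.$$

**Proof.** Let $h(x)=p_s(x^2)$. Then $|h(x+iy)|=e^{2y^2}p_s(x^2+y^2)$, and

$$\int p_s(x^2+y^2)\,dx=\sum_{\nu=0}^sp_{s-\nu}(y^2)\frac{\Gamma(\nu+\frac12)}{\nu!}\le\sqrt\pi.$$

In $\hat h(t)=\int h(x)e^{itx}dx$, move the line of integration to $y=t/4$. This gives $|\hat h(t)|\le\sqrt\pi\,e^{-t^2/8}$. By Fourier inversion,

$$Q_0(s)-Q_1(s)=\frac1{2\pi}\int\hat h(t)\Big[\sum_{j\ge1}(-1)^{j+1}\mu_j\cos\frac{tz_j}{\sqrt\ell}-1\Big]dt.$$

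By Lemma 2 the bracket is bounded by $2+2/\tau$ and vanishes for $|t|\le2\sqrt\ell$. Hence $|Q_0(s)-Q_1(s)|\le Ce^{-\ell/2}$.

There is an odd $j$ with $z_j/\sqrt\ell$ in the interval $[\sqrt s,\sqrt s+\pi]$. On this interval $(\log h)'\ge-4\pi$, so

$$p_s(\lambda_j)\ge e^{-4\pi^2}p_s(s)\ge C^{-1}(s+1)^{-1/2}.$$

For the same $j$ we have $\mu_j\ge[C\ell(s+1)]^{-1}$. Thus $Q_0(s)\ge[C\ell(s+1)^{3/2}]^{-1}$. The lemma follows from $(\sqrt{Q_0}-\sqrt{Q_1})^2\le(Q_0-Q_1)^2/Q_0$. ∎

The lower bounds in the rest of the paper all rest on the following construction.

**Lemma 4.** *Let $k\to\infty$ and let $\tau>0$ be fixed. Let $0\le f_0\le f_1$ be integrable functions depending on $n$, and put $v=\int(f_1-f_0)$. Suppose that*

$$nv\to\infty,\qquad\limsup\,(1+\tau)v/c<1,\qquad\int f_1+v/\tau\le1. \tag{3.4}$$

*Then for large $n$ there are random distributions $F_0,F_1$ with the following properties.*

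*(a) Every realization of $F_\theta$ $(\theta=0,1)$ has at most $k$ jumps, none at $0$. Its density is $f_\theta/Z$ for a number $Z$ with $1\le Z\le1+o(v)$, uniformly over realizations.*

*(b) The total variation distance between the unconditional laws of samples of size $n$ from $F_0$ and $F_1$ tends to zero.*

**Proof.** Choose $q\in(0,1)$ with $q^2>\limsup(1+\tau)v/c$. In this proof put

$$m=n+n^{2/3},\qquad\ell=q^{-1}\log k,\qquad\Delta=f_1-f_0,$$

$$\sigma_j=q\lambda_j/m,\qquad\mu_j'=\mu_je^{-(1-q)\lambda_j}.$$

To the measure $f_\theta\,dx$ add jumps of size $\sigma_j$ at the points of independent Poisson processes with intensities $\mu_j'\Delta(x)/\sigma_j$. Use the odd $j$ if $\theta=0$ and the even $j$ if $\theta=1$.

By (3.3), the number of jumps is a Poisson variable with mean at most

$$\frac{(1+\tau)vm\ell}q=\frac{(1+\tau)v}{q^2c}\cdot\frac mn\cdot k.$$

By the choice of $q$, this number is at most $k-1$ with probability tending to one. Almost surely there is no jump at $0$ or $1$.

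The total mass $Y_j$ of the jumps of size $\sigma_j$ has mean $v\mu_j'$ and variance $v\mu_j'\sigma_j$. Thus $E|Y_j/v-\mu_j|$ is at most $2\mu_j$ and tends to zero for each $j$. By dominated convergence and (3.3), there are $\delta_n\to0$, $\delta_n>0$, such that for both values of $\theta$ the whole measure has mass within $\delta_nv$ of $\int f_1+v/\tau$, with probability tending to one.

Add at the point $1$ a jump of the nonrandom size $1+\delta_nv-\int f_1-v/\tau$, which is positive by (3.4). Call the resulting measure $G_\theta$, let $Z$ be its mass, and put $F_\theta=G_\theta/Z$. The requirements in (a), with $1\le Z\le1+2\delta_nv$, then hold with probability tending to one.

Given $G_\theta$, observe a Poisson process with intensity $mG_\theta$. The count at $1$ has the same law for both values of $\theta$ and is independent of the rest. We have

$$\mu_j'\,p_{s+1}(m\sigma_j)/\sigma_j=m\mu_jq^sp_s(\lambda_j)/(s+1).$$

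By the marking theorem, the other values observed exactly $s+1$ times therefore form, unconditionally, independent Poisson processes for $s=0,1,\dots$, with intensities

$$\alpha_\theta(x,s)=mf_0(x)1_{\{s=0\}}+m\Delta(x)\,q^sQ_\theta(s)/(s+1).$$

The term $p_s(0)$ in $Q_1$ accounts for the additional density $\Delta$.

The Hellinger affinity of two Poisson processes with finite intensities $\alpha_0,\alpha_1$ is $e^{-I/2}$, where $I=\sum_s\int(\sqrt{\alpha_0}-\sqrt{\alpha_1})^2dx$. Removing the common term $mf_0$ can only increase $I$. By Lemma 3,

$$I\le Cmv\,\ell e^{-\ell}\sum\nolimits_sq^s(s+1)^{1/2}=O(k^{1-1/q})\to0.$$

So the total variation distance between the two laws of the observed process tends to zero.

Given $G_\theta$, the observations, listed in random order, are a sample from $F_\theta$ whose size is Poisson with mean $mZ$. With probability tending to one this size is at least $n$. Keeping the first $n$ observations proves (b). Finally, condition $F_\theta$ on the event that the requirements in (a) hold. This changes the law of the sample by $o(1)$. ∎

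**4. The exact minimax risk at a point of continuity.** Fix $M>0$ and $0<\beta\le2$. Let $\mathcal F_k$ consist of the distributions (1.1) with at most $k$ jumps, none at $0$, whose density is continuous and satisfies

$$|f(x)-f(0)-ax|\le M|x|^\beta\qquad\text{for all }x. \tag{4.1}$$

The number $a$ may depend on $f$, and is $0$ if $\beta\le1$. Put

$$R_n(k)=\inf_{T_n}\sup_{F\in\mathcal F_k}E|T_n-f(0)|.$$

We assume $k\gg n^{\beta/(2\beta+1)}\log n$, which is equivalent to

$$n\,c^{(2\beta+1)/(\beta+1)}\to\infty. \tag{4.2}$$

By passing to subsequences we may suppose that $c$ has a limit in $[0,\infty]$.

Let $\gamma=2^{1/\beta}$. For $v>0$ define $r(v)$ and $\rho(v)$ by

$$v=\frac{4\beta}{\beta+1}M\,r(v)^{\beta+1},\qquad\rho(v)=M\,r(v)^\beta.$$

Direct integration gives

$$\int2\big(\rho(v)-M|x|^\beta\big)_+dx=v,\qquad\int\big(2\rho(v)-M|x|^\beta\big)_+dx=\gamma v. \tag{4.3}$$

By (4.1), $\frac12[f(x)+f(-x)]\ge(f(0)-M|x|^\beta)_+$. Hence

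$$f(0)\ge2\rho(v)\quad\text{implies}\quad\sum S_i\le1-\gamma v. \tag{4.4}$$

In particular $0\le f(0)\le2\rho(1/\gamma)$ throughout $\mathcal F_k$.

Let $u$ be the unique root in $(0,1/\gamma)$ of

$$u+\frac{u^2}{1-\gamma u}=c. \tag{4.5}$$

Put $w=1-\gamma u$, $\tau=u/w$, $r=r(u)$ and $\rho=\rho(u)$. Then

$$c=(1+\tau)u,\qquad c+\tau^2w=(1+2\tau)u. \tag{4.6}$$

We show that $R_n(k)/\rho\to1$.

*The upper bound.* If $c\to\infty$, then $u\to1/\gamma$ and the constant estimator $\rho(1/\gamma)$ suffices. Otherwise $\tau$ and $r$ are bounded, and $c\asymp u\asymp r\rho$. Let $U$ be the statistic (2.5), with this $\tau$ and with $W$ the indicator of $[-r,r]$. Write $y=f(0)$ and $b=2r\rho/(\beta+1)$, so that

$$\Big|\int Wf-2ry\Big|\le b,\qquad u+2b=4r\rho.$$

Define

$$L=\frac1{2r}\Big(\frac{U-c'}{1+2\tau}-b\Big),\qquad T_n=L_++\rho. \tag{4.7}$$

By (2.6) and (2.7), $EL\le y$. If $y\ge2\rho$, then $\sum S_i\le w$ by (4.4), and (2.7) and (4.6) give

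$$y-EL\le\frac1{2r}\Big(2b+\frac{c'+\tau^2w}{1+2\tau}\Big)\le\frac{c'}c\cdot\frac{2b+u}{2r}=2\rho\,\frac{c'}c.$$

If $y<2\rho$, then trivially $y-(EL)_+<2\rho$. In both cases $0\le y-(EL)_+\le2\rho c'/c$, and so

$$E|T_n-y|\le\rho\,(2c'/c-1)+(\operatorname{Var}L)^{1/2}.$$

Since $\int W^2f\le Cr$, relations (2.6), (2.7) and (4.2) give

$$\operatorname{Var}L\le C/(nr)+o(c^2/r^2)=o(\rho^2)$$

uniformly over $\mathcal F_k$. Hence $\limsup R_n(k)/\rho\le2q^{-2}-1$, and we let $q\to1$.

*The lower bound.* Fix $\eta\in(0,1)$, put $v=(1-\eta)u$, and take

$$f_1(x)=\big(2\rho(v)-M|x|^\beta\big)_+,\qquad f_0(x)=\min\{M|x|^\beta,f_1(x)\}.$$

Both functions satisfy (4.1), and continue to do so after division by any $Z\ge1$. By (4.3), $\int(f_1-f_0)=v$ and $\int f_1=\gamma v$. Also $nv\to\infty$.

We apply Lemma 4 with a fixed parameter $\tau'$ chosen as follows. If $c$ has a finite limit, then $\tau$ has a finite limit $\tau_\infty$, and we take $\tau'=\tau_\infty+\eta$. For large $n$ we have $\gamma v+v/\tau'\le\gamma u+w=1$. By (4.6),

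$$\lim\frac{(1+\tau')v}c=(1-\eta)\frac{1+\tau_\infty+\eta}{1+\tau_\infty}\le1-\eta^2.$$

If $c\to\infty$ we take $\tau'=1/\eta$. Then $\gamma v+\eta v\le1$ and $v/c\to0$. Thus (3.4) holds in both cases.

Let $E_0,E_1$ denote expectation under the two laws of the sample given by the lemma. The density at the origin is $0$ under the first and $2\rho(v)(1-o(1))$ under the second. By (b), uniformly over all estimators $T$,

$$E_0|T|+E_1|T-2\rho(v)|\ge2\rho(v)(1-o(1)).$$

Therefore $R_n(k)\ge\rho(v)(1-o(1))$. Since $\rho(v)=(1-\eta)^{\beta/(\beta+1)}\rho$, letting $\eta\to0$ gives $\liminf R_n(k)/\rho\ge1$.

When $\beta\le1$, the functions $f_0$ and $f_1$ satisfy the Hölder condition with constant $M$ between every pair of points. The lower bound then applies to that smaller class as well. This establishes

**THEOREM 2.** *Let $0<\beta\le2$, $M>0$ and $k\gg n^{\beta/(2\beta+1)}\log n$. Then*

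$$R_n(k)\sim M^{1/(\beta+1)}\Big(\frac{\beta+1}{4\beta}\,u\Big)^{\beta/(\beta+1)},$$

*where $u\in(0,2^{-1/\beta})$ is determined by*

$$u+\frac{u^2}{1-2^{1/\beta}u}=\frac k{n\log k}.$$

*For $\beta\le1$ the same formula holds when (4.1) is replaced by $|f(x)-f(x')|\le M|x-x'|^\beta$ for all $x,x'$.*

For $\beta=1$ the root is $u=\frac12(1+2c-\sqrt{1+4c^2})$, which gives the formula in the Summary. When $k=o(n\log n)$ one may replace $u$ by $k/(n\log k)$.

Since $R_n(k)$ is nondecreasing in $k$, the theorem shows that $R_n(k)\to0$ exactly when $k=o(n\log n)$. For the same reason, the usual bound $R_n(k)=O(n^{-\beta/(2\beta+1)})$ holds exactly when $k=O(n^{\beta/(2\beta+1)}\log n)$. We do not determine the constant in this last range.

Theorem 2 is unchanged if infinitely many further jumps, of total mass at most $\epsilon_n=o(c)$, are admitted. Only the upper bound for bounded $c$ needs checking. By (2.3), Lemma 1 and $P(N(x_i)>0)\le mS_i$, these jumps add $O(\epsilon_n)$ to $EU''$ and $O(k^q\epsilon_n/n)=o(c^2)$ to its variance.

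**5. The exact minimax risk for the sum of the jumps.** We now drop all smoothness assumptions and estimate $y=\int f=1-\sum S_i$. Suppose that $k\gg n^{1/2}\log n$, that is, $nc^2\to\infty$. Again we may assume that $c$ has a limit. Define $u,w,\tau$ as in Section 4, but with $\gamma=1$. Then $u=c/(1+c)$, and (4.6) still holds.

If $c\to\infty$, the constant estimator $\frac12$ has risk at most $\frac12\sim u/2$. Otherwise take $W=1$ and

$$L=(U-c')/(1+2\tau),\qquad T_n=L_++u/2.$$

By (2.7), $EL\le y$. If $y\ge u$, then $\sum S_i\le w$, and (2.7) and (4.6) give $y-EL\le uc'/c$. Thus $0\le y-(EL)_+\le uc'/c$ for every $y$. Moreover $\operatorname{Var}L\le1/m+o(c^2)=o(u^2)$. Letting $q\to1$ as before, we find that the minimax risk is at most $(1+o(1))u/2$.

For the lower bound take $f_0=0$ and any $f_1\ge0$ with integral $v=(1-\eta)u$. The verification of (3.4) in Section 4 applies with $\gamma=1$. Lemma 4 gives asymptotically indistinguishable samples with $y=0$ and with $y=v(1-o(1))$. The minimax risk is therefore at least $(1-o(1))v/2$. Letting $\eta\to0$, we obtain

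**THEOREM 3.** *If $k\gg n^{1/2}\log n$, then, with the supremum taken over all distributions (1.1) having at most $k$ jumps,*

$$\inf_{T_n}\sup_FE\Big|T_n-\sum S_i\Big|\sim\frac k{2(k+n\log k)}.$$

**6. The number of jumps compatible with asymptotic normality.** Let $K$ be a continuous window in the sense of [5]. Thus $K$ is nonnegative and even, $\int K=1$, and $xK(x)\to0$ as $|x|\to\infty$. In particular $K$ is bounded. Let $B_n\to\infty$ and $d_n=(n/B_n)^{1/2}\to\infty$, and put $W_n(x)=B_nK(B_nx)$.

Call a sequence of distributions $F^{(n)}$ *admissible* if $F^{(n)}$ has at most $k_n$ jumps, none at $0$, and the densities $f^{(n)}$ are continuous and converge uniformly to a bounded function $f$ with $f(0)>0$. We ask for estimators such that, along every admissible sequence,

$$d_n\Big(T_n-\int W_nf^{(n)}\Big)\ \longrightarrow\ \mathcal N\Big(0,\ f(0)\int K^2\Big)\quad\text{in law}. \tag{6.1}$$

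This is the limit law of Parzen's estimator when there are no jumps.

Suppose first that $k=o(d_n\log d_n)$, which is equivalent to $k/\log k=o(d_n)$. Enlarging $k$ if necessary, we may assume $k\to\infty$. Take $T_n=U(W_n)$ with $\tau=0$ and $q=\frac12$. Applying (2.7) to $W_n/\sup W_n$ gives

$$d_nE|U''|\le Cd_nB_nc=\frac{Ck}{d_n\log k}\to0.$$

For $j\ge2$, the $j$th cumulant of the Poisson sum $d_nU'$ is

$$d_n^{\,j}(B_n/m)^{j-1}\int K^j(t)f^{(n)}(t/B_n)\,dt.$$

This tends to $f(0)\int K^2$ for $j=2$, and is $O(d_n^{2-j})$ for $j\ge3$. Since $EU'=\int W_nf^{(n)}$, (6.1) follows.

Suppose next that $k/\log k\ge3\epsilon d_n$ along a subsequence, for some $\epsilon>0$. Fix a bounded continuous $f_0\ge0$ with $f_0(0)>0$ and $\int f_0=\frac12$, and put

$$f_1(x)=f_0(x)+\epsilon\,d_n^{-1}K(B_nx).$$

Then $v=\epsilon d_n/n\le c/3$, so Lemma 4 applies along the subsequence with $\tau=1$. Every sequence of realizations of $F_\theta$ extends to an admissible sequence with limit density $f_0$. Also $Z-1=o(1/d_n)$.

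If (6.1) held, the convergence would be uniform over these realizations, since otherwise we could select a sequence violating it. Under the two unconditional laws, $d_n(T_n-\int W_nf_0)$ would then have normal limits with the different means $0$ and $\epsilon\int K^2$. This contradicts Lemma 4(b), and we conclude with

**THEOREM 4.** *Let $K$ be a continuous window, $B_n\to\infty$ and $B_n/n\to0$. There exist estimators, possibly randomized, satisfying (6.1) along every admissible sequence if and only if*

$$k_n=o\big((n/B_n)^{1/2}\log(n/B_n)\big).$$
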